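# Linear Contracts under Misspecification and Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mudekereza (2026) shows that a linear contract is first-best optimal when two parties with variational preferences are risk neutral and have proportional ambiguity indices. We remove both assumptions. For three or more outcomes, smooth concave utilities with an Inada condition, and ambiguity indices that are smooth, strongly curved and steep at the boundary, we find all pairs of parties whose optimal contract is linear for every output profile and reservation utility. With a common index, linearity holds at all levels of misspecification concern in exactly two cases. Either both parties are risk neutral, or the index has the level surfaces of the Hellinger distance and each party has relative risk aversion zero or two, measured from a subsistence level. A second theorem gives sufficient conditions for linearity that require no smoothness of the indices.

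## 1. Introduction

Suppose that a principal and an agent both distrust their model of output, and that the agent's action can be written into the contract. Mudekereza (2026, Theorem 1) shows that a linear contract is then optimal under two conditions: both parties are risk neutral, and their ambiguity indices are proportional. Agency theory, however, usually starts from a risk-averse agent. Which parties can be averse to both risk and misspecification and still always choose a linear contract?

We answer this question for *regular* indices: those that are smooth, have positive definite Hessian, and are steep at the boundary of the simplex. Relative entropy and the squared Hellinger distance are examples. Utilities are smooth and concave, with infinite marginal utility at the subsistence level if there is one. With at least three outcomes, the optimal contract is linear for every output profile and reservation utility if and only if two conditions hold (Theorem 1). First, each party is of one of three explicit types. Second, the two indices have the same level surfaces, locally, once each has been adjusted for its owner's risk aversion.

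The result is simplest when the parties share one regular index and differ in how much weight they give it. Linearity at all such weights is then compatible with risk aversion in only one case (Corollary 1). The index must have the level surfaces of the Hellinger distance, and every risk-averse party must have utility $-1/(x-b)$, up to a positive affine transformation.

A short calculation shows why this case works. Let $u(x)=-1/x$, and let the index be a multiple of the squared Hellinger distance from a model $q$. The worst-case probability of outcome $j$ is proportional to $q_j(\eta-1/x_j)^{-2}$ for a scalar $\eta$. Multiplying by marginal utility gives $q_j(\eta x_j-1)^{-2}$. At an optimum these marginal values are proportional across the parties, and this is a linear equation between wage and output. Most of our work goes into showing that the list of such cases is complete.

The classification also shows that linear risk sharing is fragile. If one party has constant absolute risk aversion, or constant relative risk aversion other than zero, one or two, then no choice of regular indices makes the contract always linear (Corollary 2).

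Our sufficient conditions extend beyond regular indices. Theorem 2 allows kinks, infinite penalties and sets of reference models, when the reciprocal of marginal utility is a polynomial of degree at most two. Proposition 1 gives a slope formula for risk-neutral parties with any common index, and for risk-averse parties with a particular Hellinger index. Together they contain Mudekereza's theorem as a special case.

### 1.1 Related work

The closest paper is Mudekereza (2026). His Theorem 1 is the contracting form of the proportional sharing rule for dilated risk measures of Barrieu and El Karoui (2005). His Proposition 3 shows, for risk-neutral parties with smooth and strictly convex indices, that proportionality is necessary for one fixed slope to be efficient for all payoffs. We let the slope depend on the problem. His Section 3.4.2 observes that curvature of utility may destroy linearity, without determining when it does.

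Under expected utility, linear sharing is characterized by HARA utilities with equal cautiousness (Wilson, 1968; Amershi and Stoeckenius, 1983), the class that also gives two-fund monetary separation (Cass and Stiglitz, 1970). Theorem 1 is the corresponding characterization for regular variational preferences. Some of its sufficient conditions are familiar. Multiplier preferences rank monetary payoffs by the expectation of a transformed utility (Strzalecki, 2011), so sufficiency for two parties of our third type follows from Wilson's result. Two logarithmic parties with the same index have identical homothetic preferences, a case covered by Gorman (1953). To our knowledge, the Hellinger type and the completeness of the list are new.

For general preferences, Lewbel and Perraudin (1995) relate portfolio separation to the rank of the demand system. Our Lemma 4 uses their duality idea. It leaves open which utilities and indices meet the rank condition, and that is the problem solved here. Our use of Slutsky symmetry in Lemma 5 is in the spirit of Gorman (1981).

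Under ambiguity, Wakai (2007) obtains two-fund separation for maxmin agents with a common set of priors. Knispel, Laeven and Svindland (2016) show that equal division is efficient among identical robust agents. Strzalecki and Werner (2011) study when efficient allocations are measurable with respect to, or comonotone with, the aggregate endowment. Hara, Mukerji, Riedel and Tallon (2026) derive efficient sharing rules for smooth ambiguity preferences.

— *Outline.* Section 2 describes the model. Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2. Setup

The action is observable and fixed. There are $n\ge3$ outcomes. Let $\Delta$ be the set of probability vectors on them, and $\Delta^\circ$ the set of those with full support. Products, ratios and functions of vectors are taken coordinatewise, and $\mathbb E_p[x]=p\cdot x$. An *output profile* is a vector $y\in\mathbb R^n$ with distinct coordinates. A contract $w\in\mathbb R^n$ is *linear* if $w=\alpha\mathbf 1+sy$ for scalars $\alpha$ and $s$.

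A *party* is a pair $(u,\Gamma)$. The utility $u$ is smooth, meaning $C^\infty$, on $J=(b,\infty)$, where $-\infty\le b<\infty$. It satisfies $u'>0\ge u''$, and $u'(b+)=\infty$ if $b$ is finite. The ambiguity index $\Gamma:\Delta\to[0,\infty]$ is convex and lower semicontinuous, with minimum zero. Following Maccheroni, Marinacci and Rustichini (2006), the party values $x\in J^n$ at
$$U(x)=\min_{p\in\Delta}\{\mathbb E_p[u(x)]+\Gamma(p)\}.$$
Subscripts $A$ and $P$ denote the agent and the principal. Mudekereza's model is the case $u_i(x)=x$ and $\Gamma_i=\Gamma/\lambda_i$, where $\lambda_i>0$ is party $i$'s concern about misspecification.

We describe utility by the marginal cost of a util and its smallest slope,
$$g:=1/u',\qquad \theta:=\inf_J g'\ge0 .$$
The *adjusted index* is $\Gamma^0:=\Gamma$ if $\theta=0$, and otherwise
$$\Gamma^\theta(\pi):=\min_{p\in\Delta}\Big\{\Gamma(p)+\frac1\theta D_{\rm KL}(p\|\pi)\Big\},\qquad D_{\rm KL}(p\|\pi)=\sum_jp_j\log\frac{p_j}{\pi_j}.$$

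An index is *regular* if it is finite and smooth on $\Delta^\circ$, its Hessian along the simplex is positive definite, and the norm of its gradient tends to infinity at the boundary. We then also call the party regular. A regular index has a unique zero $q\in\Delta^\circ$, the *reference model*. Examples are $D_{\rm KL}(\cdot\|q)$, which gives the multiplier preferences of Hansen and Sargent (2001), and the $\varrho$-divergences, which are positive multiples of $1-\sum_jp_j^{1-\varrho}q_j^\varrho$ with $0<\varrho<1$. The case $\varrho=1/2$ is the squared Hellinger distance
$$H_q(p):=1-\sqrt p\cdot\sqrt q .$$

Two smooth functions $F,G$ on $\Delta^\circ$ are *aligned* if $\mathbf 1$, $\nabla F(\pi)$ and $\nabla G(\pi)$ are linearly dependent at every $\pi$. Gradients along the simplex are defined up to multiples of $\mathbf 1$, which does not affect this condition. Away from critical points, aligned functions have the same level surfaces locally.

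## 3. First Best

Let $v$ be the agent's reservation utility, including the cost of the action. The principal solves
$$(\mathsf{FB})\qquad\max_w\ U_P(y-w)\quad\text{subject to}\quad U_A(w)\ge v,$$
over contracts with $w\in J_A^n$ and $y-w\in J_P^n$.

**Definition 1.** A regular party with reference model $q$ is *admissible* if it is of at least one of the following types.

* **Type I.** Utility is affine or equals $\theta^{-1}\log(x-b)$ plus a constant. The index is unrestricted.
* **Type II.** $g(x)=\theta(x-b)+B(x-b)^2$ with $\theta\ge0$ and $B>0$, and $\Gamma^\theta$ is aligned with $H_q$.
* **Type III.** $\Gamma=D_{\rm KL}(\cdot\|q)/\lambda$ with $\lambda>0$, and for some $B>0$ either
$$g(x)=\frac{\lambda}{\gamma-1}(x-b)+B(x-b)^\gamma\ \ (\gamma>1)\qquad\text{or}\qquad g(x)=\frac\lambda K+Be^{Kx}\ \ (K>0).\tag{1}$$

Up to a constant, Type II utility is $-1/[B(x-b)]$ when $\theta=0$, and $\theta^{-1}\log\frac{x-b}{x-b+\theta/B}$ when $\theta>0$. For Type III, the function $-e^{-\lambda u}$ is HARA.

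**Theorem 1.** *Let $n\ge3$ and let both parties be regular. The following are equivalent.*

*(a) For every output profile $y$ and every $v$, every solution of $(\mathsf{FB})$ is linear.*

*(b) Both parties are admissible, and $\Gamma_A^{\theta_A}$ and $\Gamma_P^{\theta_P}$ are aligned.*

*When they hold, every feasible problem $(\mathsf{FB})$ has exactly one solution, and its slope lies in $(0,1)$.*

The two parties may be of different types, and a difference in indices can offset a difference in risk attitudes. For example, take an agent with $u_A=\log$ and $\Gamma_A=D_{\rm KL}(\cdot\|q)/\lambda$. His adjusted index is a positive multiple of $-\log\sum_j\pi_j^{1-\varrho}q_j^\varrho$, with $\varrho=1/(1+\lambda)$. His contract with a risk-neutral principal is therefore always linear if she uses this $\varrho$-divergence. It is not always linear if she uses relative entropy, as he does.

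### 3.1 A common ambiguity index

Mudekereza's theorem holds at all levels of concern. The next result identifies the utilities for which this remains true.

**Corollary 1.** *Let $n\ge3$. Fix utilities $u_A,u_P$ and a regular index $\Gamma$ with reference model $q$, and put $\Gamma_i=\Gamma/\lambda_i$. Property (a) holds for all $\lambda_A,\lambda_P>0$ if and only if either*

*(i) both parties are risk neutral, or*

*(ii) $\Gamma$ is aligned with $H_q$, and each $u_i$ is a positive affine transformation of $x$ or of $-1/(x-b_i)$.*

Most of the utilities that give linear sharing in Wilson's theory fail even when the two indices can be chosen freely.

**Corollary 2.** *Let $n\ge3$ and let both parties be regular. Suppose one of them has utility $-e^{-Kx}$ with $K>0$, or $(x-b)^{1-\gamma}/(1-\gamma)$ with $\gamma>0$ and $\gamma\notin\{1,2\}$. Then for some $y$ and $v$ the unique solution of $(\mathsf{FB})$ is nonlinear.*

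This applies however small the concern about misspecification is.

### 3.2 Indices that are not regular

For a nonempty closed set $Q\subseteq\Delta$, let $H_Q:=\min_{q\in Q}H_q$.

**Theorem 2.** *Suppose that:*

*(i) $g_A$ and $g_P$ are polynomials of degree at most two;*

*(ii) both adjusted indices are nondecreasing functions of one function $D:\Delta\to[0,\infty]$, where $D=H_Q$ for some $Q$ if either polynomial has degree two;*

*(iii) the index of each party that is not risk neutral is finite at some point of $\Delta^\circ$.*

*Then for every $y$ and every contract, there is a linear contract with slope in $[0,1]$ that both parties weakly prefer. Every feasible problem $(\mathsf{FB})$ has a linear solution.*

Risk neutrality with proportional indices is the case in which each $g_i$ is constant and $D=\Gamma$. The theorem also covers two parties with utility $-1/x$, one of whom is maxmin over a Hellinger ball around $q\in\Delta^\circ$ while the other has index $H_q/\lambda$.

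### 3.3 The optimal slope

**Proposition 1.** *Let $\Gamma_i=\Gamma/\lambda_i$, and suppose that either*

*(i) $u_A(x)=u_P(x)=x$ and $\Gamma$ is any ambiguity index, or*

*(ii) each $u_i(x)$ is $x$ or $-1/(x-b_i)$, and $\Gamma(p)=2[1-(\sqrt p\cdot\sqrt q)^2]$ with $q\in\Delta^\circ$.*

*Suppose $(\mathsf{FB})$ is feasible. Let $c_i$ be party $i$'s certainty equivalent at an optimum, and put*
$$\Lambda_i:=-\frac{u_i''(c_i)}{u_i'(c_i)}+\lambda_iu_i'(c_i).$$
*Then an optimal contract is*
$$w_j=c_A+\frac{\Lambda_P}{\Lambda_A+\Lambda_P}\,(y_j-c_A-c_P).$$

In case (i), $\Lambda_i=\lambda_i$, and this is Mudekereza's sharing rule. In case (ii), absolute risk aversion is added to the concern about misspecification, measured in money. For a risk-neutral principal and an agent with utility $-1/x$, we have $c_A=-1/v$ and the slope is
$$\frac{\lambda_P}{\lambda_P+2/c_A+\lambda_A/c_A^2}.$$
A better outside option now raises the agent's share of output. In case (i) it changes only his fixed payment.

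### 3.4 Discussion of key assumptions

The bound $n\ge3$ is sharp, since with two outcomes every contract is linear. Regularity cannot simply be dropped from the necessity part of Theorem 1. An index that is infinite except at one model gives expected utility, and Wilson's rule is then linear for any common coefficient of relative risk aversion. Finally, property (a) concerns all output profiles and reservation utilities, with the indices held fixed. When it fails, particular problems may still have linear solutions.

## 4. Conclusion

Neither risk neutrality nor proportionality of the indices is needed for a linear first-best contract. For regular parties, Theorem 1 gives the exact condition that replaces them. Apart from affine and logarithmic utility, it leaves only the Hellinger type and multiplier preferences that reduce to HARA expected utility. Necessary conditions for indices that are not regular, and the extension to hidden actions, remain open.

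## A. Appendix: Proofs

### A.1 Variational and expenditure properties

Write $U(x)=I(u(x))$, where $I(\xi):=\min_p\{p\cdot\xi+\Gamma(p)\}$. Then $I(\xi+t\mathbf 1)=I(\xi)+t$, and $I$ determines $\Gamma$ by convex duality. For $c\in J$, let
$$C(c):=\{x\in J^n:U(x)\ge u(c)\}.$$
This set is convex. If $u(b+)=-\infty$ and $\Gamma(\bar p)<\infty$ for some $\bar p\in\Delta^\circ$, it is closed in $\mathbb R^n$, because $U(x)\le\bar p\cdot u(x)+\Gamma(\bar p)$. When we study a single party with finite $b$, we translate payoffs so that $b=0$.

We use the following fact.

**(H)** A nonnegative, nondecreasing, quasiconcave function on $\mathbb R^n_+$ that is homogeneous of degree one is concave.

Indeed, superadditivity follows from quasiconcavity and homogeneity when both values are positive, and from monotonicity otherwise.

If $\Gamma$ is regular, steepness makes the minimizer in $I(\xi)$ interior (Rockafellar, 1970, Section 26). It is the unique $p$ with $\xi+\nabla\Gamma(p)\in\mathbb R\mathbf 1$. By the inverse function theorem, $I$ is smooth, $\nabla I(\xi)=p$, and $\nabla^2I$ is negative semidefinite with kernel $\mathbb R\mathbf 1$.

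**Lemma 1.** *For a regular party, $\pi\in\mathbb R^n_{++}$ and $c\in J$, the problem $e(\pi,c):=\min_{x\in C(c)}\pi\cdot x$ has a unique solution $x(\pi,c)$, which is smooth in $(\pi,c)$. Moreover:*

*(i) $x=x(\pi,c)$ if and only if $U(x)=u(c)$ and $\pi$ is proportional to $\nabla U(x)=\nabla I(u(x))/g(x)$;*

*(ii) $\nabla_\pi e=x$, and $S:=\nabla^2_\pi e$ is negative semidefinite with kernel $\mathbb R\pi$;*

*(iii) $g(c)\,\partial_ce(\pi,c)=G(\pi,c)$, where $G(\pi,c):=\pi\cdot g(x(\pi,c))$.*

*Proof.* We first prove existence. Suppose $b=-\infty$. If the closed convex set $\{x\in C(c):\pi\cdot x\le\pi\cdot c\mathbf 1\}$ were unbounded, it would contain a ray $c\mathbf 1+th$ in which $h$ has a negative coordinate. Choose $p\in\Delta^\circ$ with $p\cdot h<0$. Then
$$U(c\mathbf 1+th)\le u(c)+tu'(c)\,p\cdot h+\Gamma(p)\to-\infty,$$
a contradiction.

If $b$ is finite and $u(b+)=-\infty$, the same set is compact. If $u(b+)$ is finite, extend $U$ continuously to $[b,\infty)^n$ and take a minimizer there. Suppose $x_j=b$. Some $x_k$ exceeds $b$. Raising $x_j$ by a small $\varepsilon$ and lowering $x_k$ by $2\varepsilon\pi_j/\pi_k$ lowers the cost. It also raises $U$, since $u'(b+)=\infty$ and $\nabla I$ is continuous and strictly positive. Thus the minimizer lies in $J^n$.

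Next, with $p=\nabla I(u(x))$,
$$h\cdot\nabla^2U\,h=(u'(x)h)\cdot\nabla^2I\,(u'(x)h)+\mathbb E_p[u''(x)h^2]\le0 .$$
Equality requires $h=t\,g(x)$, and then $\nabla U\cdot h=t$. So $\nabla^2U$ is negative definite on the orthogonal complement of $\nabla U$. In particular, no indifference surface contains a segment. The constraint binds at a minimizer, so the minimizer is unique and is characterized by the first-order conditions in (i).

The bordered Hessian of these conditions is nonsingular, so $x$ is smooth. The envelope theorem gives $\nabla_\pi e=x$, and $e$ is concave in $\pi$. It also gives (iii), because the Lagrange multiplier is $\pi\cdot g(x)$. Homogeneity gives $S\pi=0$. If $Sh=0$, differentiating the first-order conditions in direction $h$ shows that $h$ is proportional to $\pi$. ∎

From now on prices lie in $\Delta^\circ$ unless stated otherwise. By (i), $x(q,c)=c\mathbf 1$, and $\pi\mapsto x(\pi,c)$ is injective. The function $e(\cdot,c)$ has its unique maximum $c$ at $q$, and $x(\pi,c)$ is nonconstant for $\pi\ne q$.

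**Lemma 2.** *For every index $\Gamma$ and $\theta>0$, the function $\exp(-\theta\Gamma^\theta)$ is concave on $\Delta$, and*
$$I(\theta^{-1}\log m)=\min_{\pi\in\Delta}\{\theta^{-1}\log(\pi\cdot m)+\Gamma^\theta(\pi)\}\qquad(m\in\mathbb R^n_{++}).\tag{2}$$
*Suppose $\Gamma$ is regular. If $g$ is constant, then $e(\pi,c)=c-g\Gamma(\pi)$. If $u=\theta^{-1}\log$, then $e(\pi,c)=c\exp(-\theta\Gamma^\theta(\pi))$. The minimizer defining $\Gamma^\theta(\pi)$ is interior for $\pi\in\Delta^\circ$.*

*Proof.* Gibbs' inequality states that
$$D_{\rm KL}(p\|\pi)+\log(\pi\cdot m)\ge p\cdot\log m,$$
with equality when $p=\pi m/(\pi\cdot m)$. For given $p$, equality holds at $\pi\propto p/m$. Minimizing first over $\pi$ and then over $p$ gives (2).

Extend $\Gamma^\theta$ to $\mathbb R^n_+$ by its defining formula. The extension is convex and nonincreasing, and $\Gamma^\theta(t\pi)=\Gamma^\theta(\pi)-\theta^{-1}\log t$. Hence (H) applies to $\exp(-\theta\Gamma^\theta)$.

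Now let $\Gamma$ be regular, $x=x(\pi,c)$ and $p=\nabla I(u(x))$. If $g$ is constant, Lemma 1(i) gives $p=\pi$, and $U(x)=u(c)$ becomes the stated formula. If $u=\theta^{-1}\log$, it gives $p=\pi x/e$. By Gibbs' inequality, every $p'$ satisfies
$$\Gamma(p')+\theta^{-1}D_{\rm KL}(p'\|\pi)\ge U(x)-\theta^{-1}\log e,$$
with equality at $p'=p$. Thus $\Gamma^\theta(\pi)=\theta^{-1}\log(c/e)$. The minimizer is $p$, and it is unique by strict convexity. ∎

Call a smooth function on $\Delta^\circ$ *definite* if it has a critical point and its Hessian along the simplex is everywhere definite. For a regular party, $e(\cdot,c)$, $H_q$ and all the functions $\Gamma^t$, $t\ge0$, are definite with critical point $q$. For $\Gamma^t$ with $t>0$ this follows from Lemmas 1 and 2.

**Lemma 3.** *Aligned definite functions have the same critical point. Alignment is an equivalence relation among definite functions.*

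*Proof.* Near the critical point of the first function, its level sets bound arbitrarily small convex bodies. These level sets are connected because $n\ge3$. The second function is therefore constant on each of them, and so has a critical point inside each. Its critical point is unique, so the two coincide. Elsewhere both differentials are nonzero, which gives transitivity. ∎

**Lemma 4.** *For regular parties, $(\mathsf{FB})$ has at most one solution. Property (a) holds if and only if $e_A(\cdot,c_A)$ and $e_P(\cdot,c_P)$ are aligned for all $c_A,c_P$.*

*Proof.* Participation binds at a solution, since otherwise all wages could be lowered. Two solutions would thus give a segment in an indifference surface of the agent, which is impossible.

At a solution, $\nabla U_A(w)$ and $\nabla U_P(y-w)$ are proportional. So $w=x_A(\pi,c_A)$ and $y-w=x_P(\pi,c_P)$ for some $\pi,c_A,c_P$. Under alignment, the span of $\mathbf 1,w,y-w$ has dimension at most two. It contains the independent vectors $\mathbf 1$ and $y$, so $w$ is linear.

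Conversely, assume (a). Fix $c_A,c_P$ and put $y(\pi):=x_A(\pi,c_A)+x_P(\pi,c_P)$. The contract $x_A$ is optimal for $y(\pi)$ and $v=u_A(c_A)$. Indeed, a feasible $w$ has $\pi\cdot w\ge e_A$, so $\pi\cdot(y-w)\le e_P$, and hence $U_P(y-w)\le u_P(c_P)$. It follows that $\mathbf 1,x_A,x_P$ are dependent whenever $y(\pi)$ has distinct coordinates.

Let $\delta_j$ be the $j$th unit vector. For $j\ne k$, the function $y_j-y_k$ is homogeneous of degree zero, and its gradient $(S_A+S_P)(\delta_j-\delta_k)$ is nonzero by Lemma 1(ii). Its zero set is therefore nowhere dense in $\Delta^\circ$. The dependence extends to all $\pi$ by continuity. ∎

### A.2 Classification of a single party

This subsection concerns one regular party. Its goal is the following result.

**Proposition 2.** *The functions $e(\cdot,c)$, $c\in J$, are pairwise aligned if and only if the party is admissible. In that case they are aligned with $\Gamma^\theta$.*

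For fixed $c$, a *box* is a nonempty open subset of $\Delta^\circ\setminus\{q\}$ that is a product of intervals in a coordinate system whose first coordinate is $e(\cdot,c)$. Every $\pi\ne q$ has arbitrarily small box neighborhoods. On a box, a smooth function aligned with $e(\cdot,c)$ is a smooth function of $e(\cdot,c)$.

**Lemma 5.** *Fix $c$, and let $M_k(\pi):=\pi\cdot x(\pi,c)^k$.*

*(i) There is no box on which both $M_2$ and $M_3$ are functions of $e$.*

*(ii) If $M_2$ is aligned with $e$ on $\Delta^\circ$, then $e$ is aligned with $H_q$.*

*Proof.* On $\mathbb R^n_{++}$, the function $M_k$ is homogeneous of degree one, and
$$\nabla M_k=x^k+kS(\pi x^{k-1}).\tag{3}$$

(i) Suppose $M_k=\Phi_k(e)$ on a box. By Euler's identity, $\nabla M_k=a_k\mathbf 1+d_kx$ there, where $d_k=\Phi_k'(e)$ and $a_k=\Phi_k(e)-ed_k$. Put $f_k(t):=t^k-a_k-d_kt$. Since $S\pi=0$, equation (3) becomes
$$S\big(\pi f_k'(x)\big)=-f_k(x).$$
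If $M_2,\dots,M_k$ are functions of $e$ and $k\ge3$, symmetry of $S$ gives
$$\mathbb E_\pi\big[f_2'(x)f_k(x)-f_k'(x)f_2(x)\big]=0 .$$
The polynomial in brackets has leading term $(2-k)x^{k+1}$, and its other coefficients are functions of $e$. As $M_0=1$ and $M_1=e$, it follows that $M_{k+1}$ is a function of $e$.

So if $M_2$ and $M_3$ are functions of $e$, all moments are. A finitely supported distribution is determined by its moments. The distribution of $x(\pi,c)$ under $\pi$ is therefore constant on each level set of $e$ in the box. Since $\pi$ has full support, $x(\cdot,c)$ takes finitely many values on that level set. This contradicts injectivity, because the level set has dimension $n-2\ge1$.

(ii) We use two known ideas. Gradient lines are geodesics when the length of the gradient depends only on the level (Wang, 1987). Relative entropy is a Lyapunov function for replicator dynamics (Hofbauer and Sigmund, 1998). We verify directly what we need.

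Put $z:=x-e\mathbf 1$ and solve $\dot\pi=\pi z$ from any $\pi(0)\ne q$. The path stays in the simplex and never reaches the rest point $q$. Since $q\cdot x\ge e(q,c)=c$,
$$\frac d{dt}D_{\rm KL}(q\|\pi)=e-q\cdot x\le e-c\le0 .$$
Thus the path stays in a compact subset of $\Delta^\circ$ for all $t\ge0$, and $\int_0^\infty(c-e)\,dt<\infty$. Hence $\pi(t)\to q$ along some sequence of times.

By alignment and (3), $2S(\pi z)+z^2\in\operatorname{span}\{\mathbf 1,z\}$. Also $\dot z=S(\pi z)-\dot e\mathbf 1$. For $\xi:=\sqrt\pi$ we get $\dot\xi=\xi z/2$ and
$$\ddot\xi=\tfrac14\,\xi\,(z^2+2\dot z)\in\operatorname{span}\{\xi,\dot\xi\}.$$
The vectors $\xi$ and $\dot\xi$ are independent, so this is a linear differential equation with continuous scalar coefficients. Hence $\xi(t)$ stays in the plane spanned by $\xi(0)$ and $\dot\xi(0)$, and this plane contains $\sqrt q$. Dividing by $\xi(0)$ gives $\sqrt{q/\pi}\in\operatorname{span}\{\mathbf 1,x\}$ at the starting point. Since $\nabla H_q=-\frac12\sqrt{q/\pi}$, this is the claim. ∎

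**Lemma 6.** *Let $g(x)=\theta x+Bx^2$ with $\theta\ge0$ and $B>0$. Then $e(\cdot,c)$ is aligned with $H_q$ for every $c$ if and only if $\Gamma^\theta$ is aligned with $H_q$.*

*Proof.* Put $k:=\theta/B$. If $\theta>0$, let $m(x):=x/(x+k)$ and $\hat u:=\theta^{-1}\log$. If $\theta=0$, let $m(x):=-1/(Bx)$ and let $\hat u$ be the identity. In both cases $u=\hat u\circ m$ up to a constant, and $m$ is a nonconstant affine function of $1/(x+k)$. Let $\hat U$ be the valuation of the party $(\hat u,\Gamma)$.

For $x\in J^n$, let $\pi,\hat\pi\in\Delta^\circ$ be proportional to $\nabla U(x)$ and $\nabla\hat U(m(x))$. The chain rule gives $\pi\propto\hat\pi/(x+k)^2$, so
$$\sqrt{q/\pi}\ \propto\ (x+k)\sqrt{q/\hat\pi}.$$
Multiplication by the vector $x+k$ is invertible and maps $\operatorname{span}\{\mathbf 1,m(x)\}$ onto $\operatorname{span}\{\mathbf 1,x\}$. Therefore $\mathbf 1,x,\sqrt{q/\pi}$ are dependent if and only if $\mathbf 1,m(x),\sqrt{q/\hat\pi}$ are. By Lemmas 1 and 2,
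$$\operatorname{span}\{\mathbf 1,m(x)\}=\operatorname{span}\{\mathbf 1,\nabla\Gamma^\theta(\hat\pi)\}.$$
It remains to see that every $\hat\pi\in\Delta^\circ$ occurs. A cost minimizer of $(\hat u,\Gamma)$ at prices $\hat\pi$ can be scaled (if $\theta>0$) or translated (if $\theta=0$) into $m(J)^n$. This does not change the direction of $\nabla\hat U$. ∎

**Lemma 7.** *Suppose the functions $e(\cdot,c)$ are pairwise aligned. Then each $G(\cdot,c)$ is aligned with them. Moreover, $g$ is a polynomial of degree at most two, or has one of the forms (1) for some $\lambda,B>0$.*

*Proof.* For the first claim, differentiate in $c$ the alignment of $e(\cdot,c)$ with a fixed $e(\cdot,c_0)$, and use Lemma 1(iii). For the second, we may assume $g''(c_0)\ne0$ for some $c_0$.

*Step 1: a power series identity.* Put $W:=c_0-e(\cdot,c_0)$, $z:=x(\cdot,c_0)-e(\cdot,c_0)\mathbf 1$ and $S_0:=S(q,c_0)$. The matrix $S_0$ maps $T:=\{h:\mathbf 1\cdot h=0\}$ bijectively onto $q^\perp$.

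By the Morse lemma, there are smooth coordinates $\xi\in\mathbb R^{n-1}$ centered at $q$ in which $W=\sum_l\xi_l^2$. A smooth function aligned with $W$ is constant on small spheres, which are connected. Each homogeneous term of its Taylor series is then rotation invariant, so the series is a power series in $W$.

Take a complex vector $h\in T+iT$ with $h\cdot S_0h=0$, where the product is bilinear. In the coordinates $\xi$, this tangent vector is some $a\in\mathbb C^{n-1}$ with $\sum_la_l^2=0$. For a smooth function $F$ near $q$, let $F(t)$ be the formal power series obtained by substituting $\xi=ta$ into its Taylor series. This substitution respects sums, products and composition, and involves no convergence. We have $W(t)=0$. Hence $F(t)=F(q)$ for every $F$ aligned with $W$.

The Taylor series of $e(\cdot,c)$ is $c-\beta(c)W$ plus higher powers of $W$. Thus $S(q,c)=\beta(c)S_0$, and $\beta$ is smooth and positive on $J$. Now $x_j-e$ is the derivative of $e$ along the tangent vector field $\delta_j-\pi$. It follows that $x(t,c)=c\mathbf 1+\beta(c)z(t)$. Since $G(\cdot,c)$ is aligned with $W$,
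$$\sum_j\pi_j(t)\,g\big(c+\beta(c)z_j(t)\big)=g(c)\qquad(c\in J).\tag{4}$$
Here $\sum_j\pi_j(t)=1$, $\sum_j\pi_j(t)z_j(t)=0$, and $z(t)=tS_0h+O(t^2)$.

*Step 2: second-order terms.* The coefficient of $t^2$ in (4) at $c_0$ gives $\mathbb E_q[(S_0h)^2]=0$. Apply this to $h=h_1+ih_2$, where $h_1,h_2$ are any two distinct members of a basis of $T$ that is orthonormal for $-S_0$. The images of the basis vectors under $S_0$ are then orthogonal in $L^2(q)$ and have a common squared norm $k>0$. So
$$(S_0h)\cdot(q\,S_0h'+kh')=0\qquad(h,h'\in T).$$
The vector $q\,S_0h'+kh'$ is therefore a multiple of $q$. Its coordinates sum to zero, so it vanishes. With $r:=1/(k\beta)$, we obtain
$$S(q,c)h=-\frac{h}{r(c)\,q}\qquad(h\in T).$$

Fix a real $\zeta\ne0$ with $\mathbb E_q[\zeta]=0$. By Lemma 1(i), $\nabla I(u(x))=\pi g(x)/G$. Differentiate this identity at $\pi=q$ in the direction $-q\zeta$. Along it, $x$ has derivative $\zeta/r$ and $G$ has derivative zero. This gives
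$$\frac{\nabla^2I(0)\,\zeta}{rg}=-q\zeta+\frac{g'}{rg}\,q\zeta .$$
Taking the inner product with $\zeta$ yields
$$rg=g'+\lambda\ \text{ on }J,\qquad\text{where }\ \lambda:=-\frac{\zeta\cdot\nabla^2I(0)\,\zeta}{\mathbb E_q[\zeta^2]}>0 .\tag{5}$$

Now replace $z$ by $z/k$. For each complex $\zeta$ with $\mathbb E_q[\zeta]=\mathbb E_q[\zeta^2]=0$, Step 1 applies to $h=-q\zeta$. It gives series
$$\pi(t)=q(\mathbf 1-t\zeta+\cdots),\qquad z(t)=t\zeta+t^2Z+\cdots,$$
which do not depend on $c$. Let $J'$ be the largest interval around $c_0$ on which $g''\ne0$. On $J'$, equation (4) becomes
$$\sum_{l\ge2}\frac{R_l(c)}{l!}\,m_l(t)=0,\qquad R_l:=\frac{g^{(l)}}{g''\,r^{l-2}},\qquad m_l(t):=\pi(t)\cdot z(t)^l .\tag{6}$$
Note that $R_2=1$ and $m_l(t)=t^l\,\mathbb E_q[\zeta^l]+O(t^{l+1})$.

*Step 3: third- and fourth-order terms.* Partition the outcomes into three nonempty events. The real vectors that are constant on each event and have $q$-mean zero form a plane. Let the real and imaginary parts of $\zeta$ be an $L^2(q)$-orthonormal basis of this plane. Then $\mathbb E_q[\zeta]=\mathbb E_q[\zeta^2]=0$. As $\zeta$ takes between one and three distinct nonzero values, the Vandermonde determinant shows that $\mathbb E_q[\zeta^3]\ne0$.

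The coefficient of $t^3$ in (6) shows that $R_3$ is a constant $\kappa$. Thus $g'''=\kappa rg''$ on $J'$. Since $r$ is continuous on $J$, the function $g''$ cannot tend to zero at an endpoint of $J'$ inside $J$. Hence $J'=J$. If $\kappa=0$, then $g$ is quadratic and we are done. Assume $\kappa\ne0$.

Put $\sigma:=r'/r^2$, and let a dot denote $r^{-1}d/dc$. Differentiating the definition of $R_l$ gives
$$R_{l+1}=\dot R_l+\big(\kappa+(l-2)\sigma\big)R_l.\tag{7}$$
In particular $R_4=\kappa(\kappa+\sigma)$. We claim that $\sigma$ is constant.

Let $\zeta_1,\zeta_2,\zeta_3$ be the values of $\zeta$ on the three events. Taking expectations in $\zeta\prod_l(\zeta-\zeta_l)=0$ gives
$$\mathbb E_q[\zeta^4]=(\zeta_1+\zeta_2+\zeta_3)\,\mathbb E_q[\zeta^3].$$
If $\zeta_1+\zeta_2+\zeta_3\ne0$, the coefficient of $t^4$ in (6) shows that $R_4$ is constant, and the claim follows. Otherwise the plane above, viewed in $\mathbb R^3$, is orthogonal to $(1,1,1)$. Then each event has probability $1/3$.

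*Step 4: three equally likely events.* In this case choose $\zeta$ with values $1,\omega,\omega^2$, where $\omega$ is a primitive cube root of unity. Then $\zeta^3=\mathbf 1$. The coefficient of $t^3$ in (6) is
$$\tfrac12\big(2\mathbb E_q[\zeta Z]-1\big)+\tfrac\kappa6=0 .$$
So the coefficient of $t^6$ in $m_5$ is $5\mathbb E_q[\zeta Z]-1=(9-5\kappa)/6$. The coefficient of $t^6$ in (6) therefore gives
$$R_6+(9-5\kappa)R_5=L_0+L_1R_4\tag{8}$$
for constants $L_0,L_1$.

Put $\mu:=\lambda/(g'+\lambda)$ and $\tau:=g''/(r^2g)$. Differentiating (5) gives $\tau=\sigma+1-\mu$. Also
$$\dot\mu=-\mu\tau,\qquad\dot\tau=\tau(\kappa-1+\mu-2\sigma),\qquad\dot\sigma=\dot\tau+\dot\mu=\tau(\kappa-1-2\sigma).$$
Hence $\big(\sigma-\frac{\kappa-1}2\big)/\mu^2$ is a constant $C$, so that
$$\sigma=\tfrac{\kappa-1}2+C\mu^2,\qquad\tau=\tfrac{\kappa+1}2-\mu+C\mu^2 .$$
By (7), with $\dot R_l=-\mu\tau\,dR_l/d\mu$, each $R_l$ is a polynomial in $\mu$. In particular,
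$$R_4=\kappa\Big[\tfrac{3\kappa-1}2+C\mu^2\Big],\qquad R_5=\kappa\Big[\tfrac{(2\kappa-1)(3\kappa-1)}2+(4\kappa-3)C\mu^2+2C\mu^3\Big].$$
The coefficient of $\mu^3$ is $(5\kappa-9)\kappa C$ in $\dot R_5$ and $(5\kappa-3)\kappa C$ in $(\kappa+3\sigma)R_5$. So it is $(10\kappa-12)\kappa C$ in $R_6$.

Since $g''\ne0$, the function $\mu$ ranges over a nondegenerate interval, and (8) is an identity of polynomials in $\mu$. Its coefficient of $\mu^3$ gives
$$0=(10\kappa-12)\kappa C+2(9-5\kappa)\kappa C=6\kappa C .$$
Thus $C=0$, and $\sigma$ is constant in this case too.

*Step 5: solving for $g$.* Since $(1/r)'=-\sigma$, the function $1/r$ is affine and positive on $(b,\infty)$. So either $r$ is a constant $K>0$, or $r(x)=\gamma/(x-b_0)$ with $\gamma>0$ and $b_0\le b$.

In the first case, (5) gives $g=\lambda/K+Be^{Kx}$. In the second it gives
$$g=\frac{\lambda}{\gamma-1}(x-b_0)+B(x-b_0)^\gamma\quad(\gamma\ne1),\qquad g=(x-b_0)\big(B-\lambda\log(x-b_0)\big)\quad(\gamma=1).$$
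Positivity of $g$ for large $x$ excludes $\gamma\le1$. Together with $g''\ne0$, it forces $B>0$ in both cases. Finally, $g(b+)=0$ when $b$ is finite. This gives $b=-\infty$ in the first case and $b_0=b$ in the second. ∎

*Proof of Proposition 2.* Suppose first that the party is admissible. For Type I, Lemma 2 shows that each $e(\cdot,c)$ is aligned with $\Gamma^\theta$. For Type II, this follows from Lemmas 3 and 6.

For Type III, we have $e^{-\lambda U(x)}=\mathbb E_q[e^{-\lambda u(x)}]$. Integrating $1/g$ in (1) shows that
$$e^{-\lambda u(x)}\ \text{ is a positive affine transformation of }\ x^{1-\gamma}\ \text{ or of }\ e^{-Kx},\tag{9}$$
respectively. In the power case, Lemma 1(i) gives $x(\pi,c)\propto(q/\pi)^{1/\gamma}$. Here $\theta=\lambda/(\gamma-1)$, and Gibbs' inequality gives
$$\Gamma^\theta(\pi)=-\Big(\frac1\theta+\frac1\lambda\Big)\log\sum_j\pi_j^{1-1/\gamma}q_j^{1/\gamma}.$$
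Its gradient is also proportional to $(q/\pi)^{1/\gamma}$. In the exponential case, $\theta=0$, and both $x(\pi,c)$ and $\nabla\Gamma(\pi)$ lie in $\operatorname{span}\{\mathbf 1,\log(\pi/q)\}$. So for every type, each $e(\cdot,c)$ is aligned with $\Gamma^\theta$. Lemma 3 gives pairwise alignment.

Conversely, assume pairwise alignment and apply Lemma 7. Recall that $g$ is positive and nondecreasing, with $g(b+)=0$ if $b$ is finite. If $g$ is affine, the party is therefore of Type I. If $g$ has degree two, then $b$ is finite, and after translation $g=\theta x+Bx^2$ with $\theta\ge0$ and $B>0$. Since $G=\theta e+BM_2$ is aligned with $e$, so is $M_2$. Lemmas 5(ii) and 6 show that the party is of Type II.

There remain the forms (1), with $\gamma\ne2$ in the power case. We must show that $\Gamma=D_{\rm KL}(\cdot\|q)/\lambda$.

*Step 1: preferences are homothetic or translation invariant.* Take $c_0=1$ in the power case and $c_0=0$ in the exponential case. Write $e_0:=e(\cdot,c_0)$ and $z:=x(\cdot,c_0)-e_0\mathbf 1$. For $\pi\ne q$, alignment gives a smooth scalar $\beta(\pi,c)$ with
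$$x(\pi,c)=e(\pi,c)\mathbf 1+\beta(\pi,c)z(\pi),\qquad de(\cdot,c)=\beta\,de_0 .$$
In the power case put $\rho:=\beta/e$ and $\psi(t):=(1+t)^\gamma$. In the exponential case put $\rho:=\beta$ and $\psi(t):=\exp(Kt)$. Then, respectively,
$$G=\theta e+B\,e(\pi,c)^\gamma\,\mathbb E_\pi[\psi(\rho z)],\qquad G=\frac\lambda K+B\exp\big(Ke(\pi,c)\big)\,\mathbb E_\pi[\psi(\rho z)].$$
On a box for $e_0$, and for each $c$, the quantities $e$, $\beta$ and $G$ are functions of $e_0$. Hence so are $\rho$ and $\mathbb E_\pi[\psi(\rho z)]$.

Suppose $\rho(\pi,\cdot)$ is nonconstant for some $\pi\ne q$. Then it is nonconstant throughout some box. For $\pi,\pi'$ on one level set in this box,
$$\mathbb E_\pi[\psi(tz(\pi))]=\mathbb E_{\pi'}[\psi(tz(\pi'))]$$
for all $t$ in the nondegenerate interval $\rho(\pi,J)$. Both sides are analytic in $t$ on an open interval that contains $\rho(\pi,J)$ and $0$. So their derivatives at $0$ agree. Since $\psi''(0)\ne0$ and $\psi'''(0)\ne0$, the second and third central moments of $x(\pi,c_0)$ are functions of $e_0$ on the box. This contradicts Lemma 5(i).

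Thus $\rho$ does not depend on $c$. In the power case, $d\log e(\cdot,c)=\rho\,de_0$ is then independent of $c$. Since $e(q,c)=c$, we get $e(\pi,c)=c\,e_0(\pi)$ and $x(\pi,c)=c\,x(\pi,1)$. In the exponential case we get in the same way $e(\pi,c)=c+e_0(\pi)$ and $x(\pi,c)=c\mathbf 1+x(\pi,0)$.

*Step 2: identifying the index.* Substitute these formulas into Lemma 1(iii) at $c=c_0$. This gives $\pi\cdot(x^\gamma-x)=0$ or $\pi\cdot(\exp(Kx)-\mathbf 1)=0$, respectively. So the vector field $x^\gamma-x$, or $\exp(Kx)-\mathbf 1$, is tangent to the indifference surface $\{U=u(c_0)\}$. This surface is a closed submanifold of $J^n$, so it is invariant under the flow.

Use the coordinates $s=x^{1-\gamma}$, or $s=\exp(-Kx)$. In them the vector field is a positive multiple of $s-\mathbf 1$. The surface therefore contains the segment from each of its points $s$ to $\mathbf 1$. At $s=\mathbf 1$, the gradient of $U$ is a nonzero multiple of $q$. Hence $\mathbb E_q[s]=1$ on the whole surface.

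By Step 1, $U(x)=u(c)$ now implies $\mathbb E_q[x^{1-\gamma}]=c^{1-\gamma}$, or $\mathbb E_q[\exp(-Kx)]=\exp(-Kc)$. By (9),
$$I(\xi)=-\lambda^{-1}\log\mathbb E_q[\exp(-\lambda\xi)]$$
on $u(J)^n$. Since $u(b+)=-\infty$, translation invariance extends this to $\mathbb R^n$. Duality gives $\Gamma=D_{\rm KL}(\cdot\|q)/\lambda$, so the party is of Type III. ∎

### A.3 Proofs for Section 3

*Proof of Theorem 1.* Assume (a). By Lemmas 3 and 4, all the functions $e_A(\cdot,c_A)$ and $e_P(\cdot,c_P)$ are pairwise aligned. Proposition 2 and Lemma 3 give (b). Conversely, under (b), Proposition 2 and Lemma 3 show that $e_A(\cdot,c_A)$ is aligned with $e_P(\cdot,c_P)$. Lemma 4 then gives (a).

For existence, note that every admissible party has $u(b+)=-\infty$. So the sets $C_i(c)$ are closed, and a feasible $v$ equals $u_A(c_A)$ for some $c_A$. Let $c_P$ be the principal's certainty equivalent at some feasible contract. The set $C_A(c_A)\cap(y-C_P(c_P))$ is nonempty and closed. It is bounded, because its members satisfy
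$$e_A(\pi,c_A)\le\pi\cdot w\le\pi\cdot y-e_P(\pi,c_P)\qquad(\pi\in\Delta^\circ).$$
Thus a solution exists. It is unique by Lemma 4.

At the solution, write $w=x_A(\pi,c_A)$ and $y-w=x_P(\pi,c_P)$, where $c_P$ is now the optimal value. Since $y$ is nonconstant, $\pi\ne q$. So $(q-\pi)\cdot x_i\ge c_i-e_i(\pi,c_i)>0$ for both parties. The slope equals $(q-\pi)\cdot x_A/[(q-\pi)\cdot(x_A+x_P)]$, which lies in $(0,1)$. ∎

*Proof of Corollary 1.* Under (i) or (ii), both parties are admissible with $\theta_i=0$, and their indices are proportional. Theorem 1 gives (a).

Conversely, suppose (a) holds for all $\lambda_A,\lambda_P$. A function $g$ of the form (1) determines $\lambda$, so party $i$ is of Type III for at most one $\lambda_i$. For the other values it is of Type I or II. If $\theta_A=\theta_P=0$, this gives (i) or (ii). It remains to exclude $\theta_i>0$.

If $\theta_i>0$, party $i$'s adjusted index is $\lambda_i^{-1}\Gamma^{\theta_i/\lambda_i}$. Vary $\lambda_i$ with the other party fixed. By Theorem 1 and Lemma 3, all the functions $\Gamma^t$, $t>0$, are aligned.

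Fix $\pi\ne q$, and let $p_t$ be the minimizer defining $\Gamma^t(\pi)$. The envelope theorem and the first-order condition give
$$\nabla\Gamma^t(\pi)=-\frac{p_t}{t\pi},\qquad\frac{p_t}\pi\propto\exp\big(-t\nabla\Gamma(p_t)\big).\tag{10}$$
So the plane $\Pi:=\operatorname{span}\{\mathbf 1,p_t/\pi\}$ does not depend on $t$.

As $t\to\infty$, we have $\Gamma(p_t)\le D_{\rm KL}(q\|\pi)/t\to0$, so $p_t\to q$. Hence $\Pi=\operatorname{span}\{\mathbf 1,q/\pi\}$. As $t\to0$, we have $D_{\rm KL}(p_t\|\pi)\le t\Gamma(\pi)\to0$, so $p_t\to\pi$. The vectors $[\exp(-t\nabla\Gamma(p_t))-\mathbf 1]/t$ lie in $\Pi$ and converge to $-\nabla\Gamma(\pi)$. Therefore
$$\nabla\Gamma(\pi)\in\operatorname{span}\{\mathbf 1,q/\pi\}\qquad\text{for every }\pi\in\Delta^\circ,\tag{11}$$
the case $\pi=q$ being trivial.

Now choose $\pi$ so that $q/\pi$ has at least three distinct coordinates, and put $\ell:=p_1/\pi$. Since $q/\pi\in\operatorname{span}\{\mathbf 1,\ell\}$, the vector $\ell$ also has three distinct coordinates, and $q/p_1\in\operatorname{span}\{\mathbf 1,1/\ell\}$. By (10), and by (11) at $p_1$, we get $\log\ell\in\operatorname{span}\{\mathbf 1,1/\ell\}$. This is impossible, because $\log\ell$ is a strictly convex function of $1/\ell$. ∎

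*Proof of Corollary 2.* Here $g$ is $e^{Kx}/K$ or $(x-b)^\gamma$. Neither is a polynomial of degree at most two, and neither has the form (1) with $\lambda>0$. So the party is not admissible and (a) fails. Uniqueness follows from Lemma 4. ∎

*Proof of Theorem 2.* *Step 1: describing $C(c)$.* We show that, for each party and each $c\in J$,
$$C(c)=\{x\in\mathbb R^n:\pi\cdot x\ge\varphi(\pi)\ \text{for all }\pi\in\Delta\},\tag{12}$$
where $\varphi:\Delta\to[-\infty,\infty)$ is concave, finite somewhere, and a nonincreasing function of $D$.

It suffices to show that the two sets agree inside $J^n$. In that case $C(c)$ is a nonempty, relatively open subset of the convex set on the right. It is also closed, by (iii) or by risk neutrality. Connectedness then gives equality.

If $g$ is constant, take $\varphi=c-g\Gamma$. If $g=\theta x$, take $\varphi=c\exp(-\theta\Gamma^\theta)$ and use Lemma 2.

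Now let $g=\theta x+Bx^2$ with $B>0$, and put $k:=\theta/B$. For $x\in J^n$, the inequality $U(x)\ge u(c)$ is equivalent to
$$\mathbb E_p\Big[\frac1{x+k}\Big]\le f(p)\quad\text{for all }p\in\Delta,$$
where
$$f(p):=\begin{cases}\dfrac1c+B\,\Gamma(p),&\theta=0,\\[2mm]\dfrac1k\Big[1-\dfrac c{c+k}\exp(-\theta\Gamma^\theta(p))\Big],&\theta>0.\end{cases}$$
For $\theta>0$ this follows from (2) with $m=x/(x+k)$. In both cases $f$ is convex, is at least $1/(c+k)$, and is a nondecreasing function of $H_Q$. By the Cauchy–Schwarz inequality,
$$\mathbb E_p\Big[\frac1{x+k}\Big]=\max_{\pi\in\Delta}\frac{(\sqrt p\cdot\sqrt\pi)^2}{\pi\cdot x+k},$$
with the maximum at $\pi\propto p/(x+k)^2$. So the two sets in (12) agree inside $J^n$ for
$$\varphi(\pi):=\sup_{p\in\Delta}\frac{(\sqrt p\cdot\sqrt\pi)^2}{f(p)}-k.\tag{13}$$

To see that $\varphi$ is concave, let $\mathcal K:=\{tp:p\in\Delta,\ 0\le t\le1/f(p)\}$. This set is convex because $f$ is. Since $\sqrt a\cdot\sqrt\pi$ is jointly concave, $\sup_{a\in\mathcal K}\sqrt a\cdot\sqrt\pi$ is concave in $\pi\in\mathbb R^n_+$. Its square is concave by (H), and equals $\varphi+k$ on $\Delta$.

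To see that $\varphi$ is a nonincreasing function of $H_Q$, let $d(p,\pi):=\arccos(\sqrt p\cdot\sqrt\pi)$. This is the great-circle distance between square roots, and its shortest paths stay in $\Delta$. We have $H_Q=1-\cos d(\cdot,Q)$. Suppose $d(\pi',Q)\le d(\pi,Q)$, and take any $p$. Move from $\pi'$ toward a nearest point of $Q$ by the distance $\min\{d(p,\pi),d(\pi',Q)\}$, and call the result $p'$. Then $d(p',\pi')\le d(p,\pi)$, and
$$d(p',Q)\le\max\{0,\,d(\pi',Q)-d(p,\pi)\}\le d(p,Q).$$
The ratio in (13) is thus at least as large at $(p',\pi')$ as at $(p,\pi)$. Hence $\varphi(\pi')\ge\varphi(\pi)$.

*Step 2: constructing a linear contract.* Take any contract, with certainty equivalents $c_A,c_P$, and let $\varphi_A,\varphi_P$ be as in (12). Then $\pi\cdot y\ge\varphi_A(\pi)+\varphi_P(\pi)$ for every $\pi$. Given $\pi$ and $\pi'$, apply this at whichever has the smaller value of $D$. This gives
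$$\max\{\pi\cdot y,\ \pi'\cdot y\}\ge\varphi_A(\pi)+\varphi_P(\pi').$$
Consider the convex set of pairs $(\pi,\pi')$ at which the right side is finite. Subtracting the right side from $\pi\cdot y$ and from $\pi'\cdot y$ gives two convex functions on this set that are never both negative. By the theorem of the alternative (Rockafellar, 1970, Theorem 21.1), some convex combination of two such functions is nonnegative on the whole set. So there is $s\in[0,1]$ with
$$[s\,\pi\cdot y-\varphi_A(\pi)]+[(1-s)\,\pi'\cdot y-\varphi_P(\pi')]\ge0\qquad\text{for all }\pi,\pi'.$$
The infimum of the first bracket is therefore finite. Call it $-\alpha$. By (12), $\alpha\mathbf 1+sy\in C_A(c_A)$ and $(1-s)y-\alpha\mathbf 1\in C_P(c_P)$, as required.

*Step 3: existence.* By Step 2, a feasible problem has a maximizing sequence of linear contracts with slopes in $[0,1]$. We may take it inside a fixed closed set $C_A(c_A)\cap(y-C_P(c_P))$ with $u_A(c_A)=v$. On this set $\max_jw_j\ge c_A$ and $\max_j(y_j-w_j)\ge c_P$, so the intercepts are bounded. Any limit point of the sequence is a linear solution. ∎

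*Proof of Proposition 1.* In case (ii), $\Gamma$ is convex by (H) and is an increasing function of $H_q$. So a solution exists in both cases by Theorem 2. We claim that (12) holds at $c_i$ with $\varphi_i=c_i-\Gamma/\Lambda_i$. This is immediate for a risk-neutral party.

For $u=-1/x$, the denominator in (13) is $f(p)=\sqrt p\cdot N\sqrt p$, where
$$N=\Big(\frac1c+\frac2\lambda\Big)\mathrm{Id}-\frac2\lambda\sqrt q\sqrt q^{\,\top},\qquad N^{-1}=a\,\mathrm{Id}+(c-a)\sqrt q\sqrt q^{\,\top},\qquad a=\frac{c\lambda}{\lambda+2c}.$$
The matrix $N$ is positive definite and $N^{-1}$ has nonnegative entries. By the Cauchy–Schwarz inequality, the supremum in (13) is attained at $\sqrt p\propto N^{-1}\sqrt\pi$. It equals
$$\sqrt\pi\cdot N^{-1}\sqrt\pi=c-\frac{c^2}{\lambda+2c}\,\Gamma(\pi).$$
Since $\Lambda=2/c+\lambda/c^2$, this proves the claim when $b_i=0$. Translation gives the general case.

Adding the two parties' inequalities (12) at a solution gives
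$$\pi\cdot y-c_A-c_P\ge-\Big(\frac1{\Lambda_A}+\frac1{\Lambda_P}\Big)\Gamma(\pi)\qquad(\pi\in\Delta).$$
Multiply this by $\Lambda_P/(\Lambda_A+\Lambda_P)$, and separately by $\Lambda_A/(\Lambda_A+\Lambda_P)$. The stated contract then satisfies $\pi\cdot w\ge\varphi_A(\pi)$ and $\pi\cdot(y-w)\ge\varphi_P(\pi)$ for all $\pi$. By (12), it is feasible and gives the principal at least her optimal value. ∎
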